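\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\PP{{\mathscr P}}
\def\eps{\varepsilon}
\def\law{\overset{\mathcal L}{\longrightarrow}}
\def\qed{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{Kernel entropy estimation for linear processes at every bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear process with marginal density $f$, we study the estimator
\[
\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big)
\]
of $\int_\R f^2(x)\,dx$. Xiong and Xu proved a central limit theorem for it under short memory when $nh_n\to\infty$. Under weaker assumptions, we find its asymptotic variance for every $h_n\to0$ and show that the standardized estimator is asymptotically normal if and only if $n^2h_n\to\infty$. We also find the exact order and the limit law of the degenerate remainder. For processes of infinite order we determine the effect of the bandwidth without any memory or moment condition: a small bandwidth adds an independent Gaussian error of order $1/(n\sqrt{h_n})$, and the limit is of Poisson type when $n^2h_n$ tends to a positive constant.

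\vskip.2cm\noindent{\bf Keywords}: linear process, quadratic R\'enyi entropy, small bandwidth, degenerate $U$-statistic, long memory, Poisson limit
\end{abstract}

\section{Introduction}

Consider the linear process
\begin{equation}\label{X}
X_n=\sum_{i=0}^\infty a_i\eps_{n-i},
\end{equation}
where the $\eps_i$ are i.i.d.\ real random variables and the $a_i$ are real numbers for which the series converges in distribution, hence almost surely. If $X_n$ has a bounded density $f$, then $Q=\int_\R f^2(x)\,dx$ determines the quadratic R\'enyi entropy $R(f)=-\ln Q$. The kernel estimator of $Q$ is
\begin{equation}\label{T}
T_n(h)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}K_h(X_j-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).
\end{equation}
A {\it kernel} is a bounded even function $K$ with $\int K=1$ and $\int u^2|K(u)|\,du<\infty$. Bandwidths lie in $(0,1]$, and $h_n\to0$. We write $\iota=\sqrt{-1}$ and $\widehat F(\lambda)=\int e^{\iota\lambda x}F(x)\,dx$. The characteristic functions of $\eps_0$ and $X_0$ are $\phi_\eps$ and $\phi$.

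Gin\'e and Nickl \cite{gn} analysed (\ref{T}) for independent data, and Sang, Sang and Xu \cite{ssx} did so for linear processes. Xiong and Xu \cite[Theorem 1.1]{xx} improved the results of \cite{ssx}. They assume, for some $\gamma\in(0,1]$:
\begin{enumerate}
\item[{\bf (A1)}] three or more of the $a_i$ are non-zero, and $\sum_i|a_i|^\gamma<\infty$;
\item[{\bf (A2)}] $1-|\phi_\eps(\lambda)|^2\le c(|\lambda|^{2\gamma}\wedge1)$;
\item[{\bf (A3)}] $\int|\lambda|^{3\gamma}|\phi_\eps|^2<\infty$, or else $\int|\lambda|^{2\gamma}|\phi_\eps|^2<\infty$ and $|\lambda|^\gamma\widehat K(\lambda)$ is bounded.
\end{enumerate}
With $Y_i=2(f(X_i)-Q)$, they show that the bias is $O(n^{-1}+h_n^{2\gamma})$, that
\begin{equation}\label{old}
\E\Big|T_n(h_n)-\E T_n(h_n)-\frac1n\sum_{i=1}^nY_i\Big|\le c\Big(\frac1{n^{3/2}h_n}+\frac1{n\sqrt{h_n}}+\frac{h_n^\gamma}{\sqrt n}\Big),
\end{equation}
and that $\sqrt n\,[T_n(h_n)-\E T_n(h_n)]$ is asymptotically normal if $nh_n\to\infty$.

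We extend this theorem to all bandwidths, under the following weaker assumptions.
\begin{enumerate}
\item[{\bf (B1)}] Either (i) infinitely many $a_i$ are non-zero and $\sup_\lambda|\lambda|^\delta|\phi_\eps(\lambda)|<\infty$ for some $\delta>0$, or (ii) the number of non-zero $a_i$ is finite and at least three, and $\phi_\eps\in L^2(\R)$.
\item[{\bf (B2)}] $\Lambda(\lambda):=\sum_{i\ge0}\big(1-|\phi_\eps(a_i\lambda)|^2\big)^{1/2}$ is finite for all $\lambda$ in a neighbourhood of $0$.
\end{enumerate}
Assumption (B2) is the definition of short memory proposed in \cite{ssx}. Under (B1), $\phi$ is integrable, so $f$ exists and is bounded and continuous. Put
\[
\tau^2=2Q\int_\R K^2(u)\,du,\qquad L_n(h)=\frac2n\sum_{i=1}^n\big[K_h*f(X_i)-\E\,K_h*f(X_i)\big],
\]
and let $N_1,N_2$ be independent standard normal variables.

\begin{theorem}\label{thm1}
Assume {\bf (B1)} and {\bf (B2)}. Let $s\in[0,2]$ satisfy $\int|\lambda|^s|\phi(\lambda)|\,d\lambda<\infty$; under {\bf (B1)}(i) one may take $s=2$. Then $\sigma^2=\lim_n n^{-1}\operatorname{Var}\sum_{i=1}^nf(X_i)$ exists and lies in $(0,\infty)$. For every $h_n\to0$,
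\begin{gather}
|\E T_n(h_n)-Q|\le c\Big(\frac1n+h_n^s\Big),\label{bias}\\
\E\Big|T_n(h_n)-\E T_n(h_n)-\frac1n\sum_{i=1}^nY_i\Big|\le c\Big(\frac1{n\sqrt{h_n}}+\frac{h_n^s}{\sqrt n}\Big),\label{rem}\\
\operatorname{Var}T_n(h_n)\sim v_n^2:=\frac{4\sigma^2}n+\frac{\tau^2}{n^2h_n}.\label{var}
\end{gather}
If $n^2h_n\to\infty$, then
\begin{equation}\label{joint}
\Big(\sqrt n\,L_n(h_n),\ n\sqrt{h_n}\,\big[T_n(h_n)-\E T_n(h_n)-L_n(h_n)\big]\Big)\law(2\sigma N_1,\tau N_2).
\end{equation}
Finally,
\begin{equation}\label{clt}
\frac{T_n(h_n)-\E T_n(h_n)}{v_n}\law N(0,1)\qquad\text{if and only if}\qquad n^2h_n\to\infty .
\end{equation}
\end{theorem}

The part of this theorem that concerns the bandwidth does not need short memory. In the next result the coefficients may decay as slowly as the convergence of (\ref{X}) permits.

\begin{theorem}\label{thm2}
Assume only {\bf (B1)}(i). There are random variables $V_n$, depending neither on the kernel nor on the bandwidth, such that $V_n\to Q$ in $L^2$ and the following hold.
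\begin{enumerate}
\item[(a)] For all $n\ge2$ and $h\in(0,1]$,
\[
\big(\E|T_n(h)-V_n|^2\big)^{1/2}\le c\Big(\frac1{n\sqrt h}+h^2\Big).
\]
\item[(b)] If $n^2h_n\to\infty$ and $n^2h_n^5\to0$, then
\[
n\sqrt{h_n}\,\big[T_n(h_n)-V_n\big]\law N(0,\tau^2).
\]
If also $r_n=O(\sqrt n)$ and $r_n(V_n-Q)$ converges in law, then the two sequences converge jointly, and their limits are independent.
\item[(c)] If $n^2h_n\to\theta\in(0,\infty)$, then
\[
T_n(h_n)\law\frac2\theta\sum_{x\in\Pi}K(x),
\]
where $\Pi$ is a Poisson process on $\R$ with intensity $\theta Q/2$. If $n^2h_n\to0$, then $T_n(h_n)\to0$ in probability.
\end{enumerate}
Part (c) also holds under {\bf (B1)}(ii).
\end{theorem}

\noindent{\bf Remark}: (i) Assumptions (A1)--(A3) imply those of Theorem \ref{thm1} with $s=2\gamma$. Indeed, (A1) and (A2) give (B2). Either form of (A3) gives $\int|\lambda|^{2\gamma}|\phi_\eps|^2<\infty$. Hence $\phi_\eps\in L^2(\R)$, and $\int|\lambda|^{2\gamma}|\phi|<\infty$ by the Cauchy--Schwarz inequality. By (A2), the characteristic function $\psi=|\phi_\eps|^2$ satisfies $|\psi(\lambda+u)-\psi(\lambda)|\le\sqrt{2(1-\psi(u))}\le c|u|^\gamma$. So $\psi\ge\psi(\lambda)/2$ on $[\lambda,\lambda+c'\psi(\lambda)^{1/\gamma}]$. Integrating over this interval shows that $\lambda^{2\gamma}\psi(\lambda)^{1+1/\gamma}$ is bounded for $\lambda>0$, which is the decay required in (B1)(i).

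(ii) The converse fails. Theorem \ref{thm1} covers every summable sequence $(a_i)$ with infinite support and centered uniform or centered $\chi^2_1$ innovations. In the first case (A3) forces $\gamma<1/2$, and in the second it fails for every $\gamma$. Assumption (B1)(i) also allows some singular innovation laws. As in \cite{xx}, we do not treat innovations with atoms or processes with fewer than three non-zero coefficients.

\medskip

We now relate these theorems to earlier work. Under the assumptions of \cite{xx}, the bound (\ref{rem}) removes the first term of (\ref{old}) and replaces $h_n^\gamma$ by $h_n^{2\gamma}$. By (\ref{joint}), $1/(n\sqrt{h_n})$ is the exact order of the degenerate part. The range of asymptotic normality grows from $nh_n\to\infty$ to $n^2h_n\to\infty$, which is optimal. The strict positivity of $\sigma^2$ is asserted in \cite{ssx,xx}; we prove it under (B1) and (B2), since (\ref{var}) and (\ref{clt}) rely on it.

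For independent data, normal and Poisson limits of this kind are due to Hall \cite{hall} and Jammalamadaka and Janson \cite{jj}; see also \cite{ccj}. The closest result for dependent data is that of K\"allberg, Leonenko and Seleznjev \cite{kls}. They obtain the same bandwidth regimes for the uniform kernel and $m$-dependent sequences, under a condition on the four-dimensional densities. Takahata and Yoshihara \cite{ty} treat the integrated squared error of absolutely regular sequences, and Liu and Xu \cite{lx} study (\ref{T}) for a class of long memory processes with infinite variance. We know of no earlier limit theorem for (\ref{T}) that leaves the memory unrestricted.

Our first corollary centers the estimator at $Q$.

\begin{corollary}\label{cor1}
Assume {\bf (B1)} and {\bf (B2)}.
\begin{enumerate}
\item[(a)] If $s>0$ in Theorem \ref{thm1} and $h_n\asymp n^{-2/(2s+1)}$, then $v_n\asymp n^{-1/2}\vee n^{-2s/(2s+1)}$, and both
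\[
\frac{T_n(h_n)-Q}{v_n}\qquad\text{and}\qquad\frac{Q}{v_n}\Big[-\ln\Big(T_n(h_n)\vee\frac1n\Big)-R(f)\Big]
\]
converge in law to $N(0,1)$.
\item[(b)] Suppose that {\bf (B1)}(i) holds and that $K$ is absolutely continuous, with $uK'(u)$ bounded and $\int|u|^3|K'(u)|\,du<\infty$. Let $\widehat h_n$ be any random bandwidths such that $n\widehat h_n\to\infty$ and $n\widehat h_n^4\to0$ in probability. Then
\[
\sqrt n\,[T_n(\widehat h_n)-Q]\law N(0,4\sigma^2).
\]
\end{enumerate}
\end{corollary}

For $\gamma<1/4$, part (a) replaces the rate $n^{-3\gamma/(2\gamma+1)}$ of \cite{xx} by $n^{-4\gamma/(4\gamma+1)}$, and by $n^{-1/2}$ if infinitely many $a_i$ are non-zero. The rate $n^{-4\gamma/(4\gamma+1)}$ appears in \cite{ssx}, without a limit law, under a stronger fourth-moment version of (A2). Part (b) bears on the question of data-driven bandwidths raised in \cite[Section 5]{ssx}.

The second corollary says that, whatever the memory, a limit theorem at one bandwidth determines the limit at the others.

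\begin{corollary}\label{cor2}
Assume {\bf (B1)}(i). Suppose that $r_n[T_n(n^{-2/5})-Q]\law\Xi$, where $r_n\to\infty$ and $r_n=O(\sqrt n)$. Let $n^2h_n\to\infty$, $r_nh_n^2\to0$ and $r_n/(n\sqrt{h_n})\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then
\[
r_n[T_n(h_n)-Q]\law\Xi+\kappa\tau N_2,
\]
with $N_2$ independent of $\Xi$. If $\kappa=\infty$, then $n\sqrt{h_n}\,[T_n(h_n)-Q]\law N(0,\tau^2)$.
\end{corollary}

For example, take standard normal innovations and $a_i\sim i^{-\beta}$ with $1/2<\beta<3/4$. Then $r_n=n^{2\beta-1}$ and $\Xi$ is of Rosenblatt type, as we check at the end of the paper. The limit changes from non-Gaussian to Gaussian exactly at $h_n\asymp n^{4\beta-4}$.

The proof starts from an idea that Wu and Mielniczuk \cite{wm} used for density estimation: center an observation by its conditional density instead of its marginal density. We do this in both arguments of the kernel. The rough part of $T_n(h)$ then becomes a martingale whose moments can be bounded without any memory condition. Lemma \ref{lem} shows that this martingale is asymptotically independent of statistics that depend smoothly, or coarsely, on each innovation.

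Below, $c$ denotes finite positive constants that may depend on the process and the kernel, but not on $n$, $h$ or the summation indices. We write $\|\xi\|=(\E|\xi|^2)^{1/2}$ for random variables, $\|\cdot\|_{L^r}$ for the norm of $L^r(\R)$, and $F_h(x)=h^{-1}F(x/h)$ for any function $F$.

\section{Proof of the main results}

After shifting and rescaling the innovations, we may assume $a_0=1$. Let $\mu$ be the law of $\eps_0$. Put $\F_j=\sigma(\eps_k:k\le j)$, $\E_j=\E[\,\cdot\,|\F_j]$ and $\PP_j=\E_j-\E_{j-1}$. If each $\xi_j$ is $\F_j$-measurable and $\E_{j-k}\xi_j=0$, then splitting the indices into residue classes modulo $k$ gives
\begin{equation}\label{orth}
\Big\|\sum_j\xi_j\Big\|^2\le k\sum_j\|\xi_j\|^2 .
\end{equation}

By (B1) we can fix an integer $p\ge2$ with $\phi_\eps\in L^p(\R)$. Moreover $\phi_\eps$ vanishes at infinity. Hence $\mu$ has no atoms and
\begin{equation}\label{lower}
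1-|\phi_\eps(u)|^2\ge c\,(u^2\wedge1).
\end{equation}
Since $\prod_i|\phi_\eps(a_i\lambda)|=|\phi(\lambda)|>0$ for small $\lambda$, it follows that $\sum_ia_i^2<\infty$.

\medskip\noindent{\it Proof of Theorems \ref{thm1} and \ref{thm2}.} Steps 1--6 use only (B1) and prove Theorem \ref{thm2}. Steps 7--9 prove Theorem \ref{thm1}. In limit statements, $h=h_n$.

\step1 We bound some conditional densities. Let $\phi_m(\lambda)=\prod_{\ell=0}^{m-1}\phi_\eps(a_\ell\lambda)$, and fix $m$ such that $\prod_{\ell=1}^{m-1}\phi_\eps(a_\ell\lambda)$ is integrable. Under (B1)(ii) we take $m=q+1$, where $q=\max\{i:a_i\ne0\}$. Under (B1)(i) we take $m$ so large that also
\begin{equation}\label{smooth}
\int|\lambda|^{2p}|\phi_m(\lambda)|\,d\lambda<\infty .
\end{equation}
Put $Z_j=\sum_{\ell\ge m}a_\ell\eps_{j-\ell}$. Given $\F_{j-m}$, the variable $X_j$ has a continuous density $g_j\le c$, with
\[
\widehat g_j(\lambda)=\phi_m(\lambda)e^{\iota\lambda Z_j}.
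\]
The sum $\sum_{\ell=1}^{m-1}a_\ell\eps_{j-\ell}$ has a bounded density and is independent of $(\F_{j-m},\eps_j)$. Thus every $\F_{j-m}$-measurable random function $G$ satisfies
\begin{equation}\label{dens}
\E\big[|G(X_j)|\,\big|\,\F_{j-m},\eps_j\big]\le c\|G\|_{L^1},\qquad \E_{j-m}|G(X_j-\eps_j)|\le c\|G\|_{L^1}.
\end{equation}

Next, there is $m'\ge m$ such that
\begin{equation}\label{diff}
\E_{j-m'}|F(X_j-X_i)|\le c\|F\|_{L^1}\qquad\text{for all }i<j\text{ and }F\in L^1(\R).
\end{equation}
For $j-i\ge m$ this follows from (\ref{dens}). For each of the finitely many lags $k=j-i<m$, write $X_j-X_i=\sum_{\ell\ge0}(a_\ell-a_{\ell-k})\eps_{j-\ell}$, with $a_\ell=0$ for $\ell<0$. Under (B1)(ii), the coefficients with $\ell=0$ and $\ell=q+k$ are non-zero. Under (B1)(i), infinitely many are non-zero; otherwise $(a_\ell)$ would be eventually periodic, hence eventually zero. In both cases some finite section of the series has an integrable characteristic function, which proves (\ref{diff}).

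\step2 We construct a martingale and estimate its moments. This step uses only that $K$ is even, bounded and integrable. Define
\[
\eta_i(x)=K_h(x-X_i)-K_h*g_i(x),\qquad G_j=\sum_{1\le i\le j-m}\eta_i,
\]
\[
d_j=\frac{2\sqrt h}{n-1}\big[G_j(X_j)-\E_{j-1}G_j(X_j)\big],\qquad M_n=\sum_{j=1}^nd_j .
\]
The function $G_j$ is $\F_{j-m}$-measurable, and the $d_j$ are martingale differences. We have $\E_{i-m}\widehat\eta_i(\lambda)=0$ and $|\widehat\eta_i(\lambda)|\le2|\widehat K(h\lambda)|$. By (\ref{orth}) and Plancherel's formula, for $j\le n$,
\begin{equation}\label{G2}
\E|\widehat G_j(\lambda)|^2\le cn|\widehat K(h\lambda)|^2,\qquad \E\|G_j\|_{L^2}^2\le cn/h .
\end{equation}
Both $G_j$ and $\E_{j-1}G_j(X_j)$ are independent of $\eps_j$. So (\ref{dens}) gives, for every Borel set $I$,
\begin{equation}\label{d2}
\sum_{j=1}^n\E\big[d_j^2\,1_I(\eps_j)\big]\le c\,\mu(I).
\end{equation}

For fixed $x$, the sum $G_j(x)$ splits into $m$ martingales. Rosenthal's inequality \cite[Theorem 2.12]{hh} yields
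\[
\E G_j(x)^4\le c\,\E\Big(\sum_{i=1}^n(K_h)^2*g_i(x)\Big)^2+c\sum_{i=1}^n\E K_h(x-X_i)^4 .
\]
Each function $(K_h)^2*g_i$ has supremum and integral at most $c/h$. Hence $\int\E G_j(x)^4dx\le c(n^2h^{-2}+nh^{-3})$, and by (\ref{dens}),
\begin{equation}\label{d4}
\sum_{j=1}^n\E d_j^4\le c\Big(\frac1n+\frac1{n^2h}\Big).
\end{equation}

The key estimate is that averaging over a single innovation gains a power of $h$. For every non-random complex function $e\in L^2(\mu)$,
\begin{equation}\label{key}
\big\|\E_{j-1}[G_j(X_j)e(\eps_j)]\big\|^2\le c\,n\,h^{-1+1/p}\int|e|^2d\mu .
\end{equation}
To see this, note that the conditional expectation equals $H(X_j-\eps_j)$, where $H(x)=\int G_j(x+y)e(y)\mu(dy)$. By (\ref{dens}), (\ref{G2}) and Plancherel's formula, the left side of (\ref{key}) is at most
\[
cn\int|\widehat K(h\lambda)|^2\Big|\int e^{-\iota\lambda y}e(y)\mu(dy)\Big|^2d\lambda=2\pi cn\,\|K_h*(e\mu)\|^2_{L^2}.
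\]
We bound this norm by a Schur test, in the spirit of Strichartz \cite{str}. With $J=|K_h|*|K_h|$,
\[
\|K_h*(e\mu)\|_{L^2}^2\le\iint J(x-y)|e(x)||e(y)|\,\mu(dx)\mu(dy)\le\sup_xJ*\mu(x)\int|e|^2d\mu .
\]
The Fourier transform of $|K|$ lies in $L^2\cap L^\infty$. So Fourier inversion and H\"older's inequality give
\[
\sup_xJ*\mu(x)\le\int\big|\widehat{|K|}(h\lambda)\big|^2|\phi_\eps(\lambda)|\,d\lambda\le c\,h^{-1+1/p}\|\phi_\eps\|_{L^p}.
\]
This proves (\ref{key}).

\step3 We decompose $T_n(h)$ and prove Theorem \ref{thm2}(a). Write $K_h(X_j-X_i)=b_{ij}+w_{ij}$, where
\[
b_{ij}=K_h*g_i(X_j)+K_h*g_j(X_i)-\int(K_h*g_i)\,g_j,\qquad w_{ij}=\eta_i(X_j)-\int\eta_i\,g_j .
\]
Then $b_{ij}=b_{ji}$ and $|b_{ij}|\le c$. Let $\Phi_n(\lambda)=\frac1n\sum_{j=1}^ne^{\iota\lambda X_j}$ and $\Gamma_n(\lambda)=\frac1n\sum_{j=1}^n\widehat g_j(\lambda)$. By Fourier inversion,
\begin{equation}\label{V}
V_n(h):=\frac1{n^2}\sum_{i,j=1}^nb_{ij}=\frac1{2\pi}\int\widehat K(h\lambda)\Big[2\operatorname{Re}(\Phi_n\overline{\Gamma_n})-|\Gamma_n|^2\Big]d\lambda .
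\end{equation}
The bracket has modulus at most $3|\phi_m|$, so the integral also makes sense for $h=0$. We set $V_n=V_n(0)$; this does not depend on $K$. By the ergodic theorem, $\Phi_n(\lambda)$ and $\Gamma_n(\lambda)$ tend to $\phi(\lambda)$. Dominated convergence then gives $V_n\to Q$ in $L^2$. Since $|1-\widehat K(u)|\le c(u^2\wedge1)$, we also have
\begin{equation}\label{Vh}
|V_n(h)-V_n|\le ch^2\qquad\text{under (B1)(i)}.
\end{equation}

We claim that
\begin{equation}\label{dec}
T_n(h)=V_n(h)+\frac{M_n}{n\sqrt h}+\rho_n,\qquad|\E\rho_n|\le\frac cn,\qquad n\sqrt h\,\|\rho_n\|\le c\big(n^{-1/2}+h^{1/(2p)}\big).
\end{equation}
There are three contributions to $\rho_n$.
\begin{itemize}
\item The average of $b_{ij}$ over $i<j$ differs from $V_n(h)$ by at most $c/n$.
\item For $0<k<m$, (\ref{diff}) gives $|\E_{j-m'}w_{j-k,j}|\le c$ and $\|w_{j-k,j}\|^2\le c/h$. By (\ref{orth}), $\sum_jw_{j-k,j}$ has mean $O(n)$ and norm at most $c(n+\sqrt{n/h})$.
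\item We have $\sum_{i\le j-m}w_{ij}=G_j(X_j)-\E_{j-m}G_j(X_j)$. Replacing $\E_{j-m}$ by $\E_{j-1}$ produces the term $M_n/(n\sqrt h)$. The error $\sum_j(\E_{j-1}-\E_{j-m})G_j(X_j)$ is centered. Its norm is at most $cnh^{-1/2+1/(2p)}$, by (\ref{orth}) and by (\ref{key}) with $e=1$.
\end{itemize}
Multiplying the last two bounds by $2/(n(n-1))$ gives (\ref{dec}). Since $\|M_n\|\le c$ by (\ref{d2}), Theorem \ref{thm2}(a) follows from (\ref{Vh}) and (\ref{dec}).

\step4 We compute the quadratic variation of $M_n$. First, for every $F\in L^1(\R)$,
\begin{equation}\label{lln}
\frac1{n^2}\sum_{j=1}^n\sum_{i\le j-m}F_h*g_j(X_i)\longrightarrow\frac Q2\int F\qquad\text{in }L^1 .
\end{equation}
Indeed, the left side equals
\[
\frac1{2\pi}\int\widehat F(h\lambda)\Big[\frac1{n^2}\sum_{j=1}^n\widehat g_j(\lambda)\sum_{i\le j-m}e^{-\iota\lambda X_i}\Big]d\lambda .
\]
The bracket has modulus at most $|\phi_m(\lambda)|$. For fixed $\lambda$, the ergodic theorem shows that the inner sum is $j\overline{\phi(\lambda)}+o(j)$ almost surely. With summation by parts, it also gives $n^{-2}\sum_jj\,\widehat g_j(\lambda)\to\phi(\lambda)/2$. So the bracket tends to $|\phi(\lambda)|^2/2$, and dominated convergence proves (\ref{lln}).

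Now expand, with all indices in $[1,j-m]$,
\[
G_j^2=\sum_i\eta_i^2+2\sum_{0<i-i'<m}\eta_i\eta_{i'}+2\sum_i\eta_iG_i .
\]
The functions $K_h*g_i$ are bounded in $L^1\cap L^\infty$. Therefore $\|\eta_i^2-K_h(\cdot-X_i)^2\|_{L^1}\le c$. For $i'<i$, (\ref{diff}) also gives $\E\|\eta_i\eta_{i'}\|_{L^1}\le\E J(X_i-X_{i'})+c\le c$. For the last sum,
\[
\int\eta_i(x)G_i(x)e^{-\iota\lambda x}dx=H_i(X_i)-\E_{i-m}H_i(X_i),\qquad H_i=K_h*(G_ie^{-\iota\lambda\,\cdot}).
\]
Here $\|H_i(X_i)\|^2\le c\,\E\|G_i\|_{L^2}^2\le cn/h$, by (\ref{dens}) and (\ref{G2}). Using (\ref{orth}) and $h(K_h)^2=(K^2)_h$, we obtain, uniformly in $\lambda$ and $j\le n$,
\[
\E\Big|\int\Big[hG_j(x)^2-\sum_{i\le j-m}(K^2)_h(x-X_i)\Big]e^{-\iota\lambda x}dx\Big|\le cn\sqrt h .
\]
Since $g_j(x)=\frac1{2\pi}\int e^{-\iota\lambda x}\widehat g_j(\lambda)\,d\lambda$ and $|\widehat g_j|=|\phi_m|$, the same bound holds with $g_j(x)$ in place of $e^{-\iota\lambda x}$. By (\ref{lln}) with $F=K^2$,
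\[
\frac h{n^2}\sum_{j=1}^n\int G_j^2g_j\longrightarrow\frac Q2\int K^2=\frac{\tau^2}4\qquad\text{in }L^1 .
\]
Moreover,
\[
\E_{j-m}d_j^2=\frac{4h}{(n-1)^2}\Big[\int G_j^2g_j-\E_{j-m}\big(\E_{j-1}G_j(X_j)\big)^2\Big].
\]
By (\ref{key}), the subtracted terms have total expectation $O(h^{1/p})$. Hence $\sum_j\E_{j-m}d_j^2\to\tau^2$ in $L^1$, and in particular
\begin{equation}\label{M2}
\E M_n^2\to\tau^2\qquad\text{for every }h_n\to0 .
\end{equation}
Applying (\ref{orth}) to $d_j^2-\E_{j-m}d_j^2$ and using (\ref{d4}), we find that if $n^2h_n\to\infty$, then
\begin{equation}\label{qv}
\sum_jd_j^2\to\tau^2\quad\text{and}\quad\max_j|d_j|\to0\qquad\text{in probability}.
\end{equation}

\step5 We prove asymptotic normality of $M_n$ together with a criterion for asymptotic independence.

\begin{lemma}\label{lem}
Let $n^2h_n\to\infty$, and let $\Psi_n$ be complex random variables with $|\Psi_n|\le1$. Let $I_n$ be Borel sets with $\mu(I_n)\to1$, and let $\mathcal V_n$ be non-random subspaces of $L^2(\mu)$ with $h_n^{1/p}\dim\mathcal V_n\to0$. Suppose that there are $\F_{j-1}$-measurable random elements $\psi_{n,j}$ of $\mathcal V_n$ such that
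\begin{equation}\label{approx}
\sum_{j=1}^n\big\|1_{I_n}(\eps_j)\PP_j\Psi_n-\psi_{n,j}(\eps_j)\big\|^2\to0 .
\end{equation}
Then $\E[\Psi_ne^{\iota tM_n}]-e^{-t^2\tau^2/2}\,\E\Psi_n\to0$ for every $t\in\R$.
\end{lemma}

\noindent{\it Proof.} We use McLeish's product \cite{mcl}. Let
\[
\widetilde d_j=d_j1\Big\{\sum_{i<j}d_i^2\le\tau^2+1\Big\},\qquad\mathcal E_n=\prod_{j=1}^n(1+\iota t\widetilde d_j).
\]
Telescoping gives $\mathcal E_n=1+\sum_j\beta_jd_j$, where $\beta_j$ is $\F_{j-1}$-measurable and $|\beta_j|\le|t|e^{t^2(\tau^2+1)/2}$. Thus $\mathcal E_n$ is bounded in $L^2$. By (\ref{qv}) and $\ln(1+\iota x)=\iota x+x^2/2+O(|x|^3)$, the difference $e^{\iota tM_n}-e^{-t^2\tau^2/2}\mathcal E_n$ tends to $0$ in probability, hence in $L^1$. It remains to show that
\[
\E[\Psi_n\mathcal E_n]-\E\Psi_n=\sum_j\E[\beta_jd_j\PP_j\Psi_n]\longrightarrow0 .
\]
We have $\sum_j\|\PP_j\Psi_n\|^2\le1$. By the Cauchy--Schwarz inequality and (\ref{d2}), inserting the factors $1_{I_n}(\eps_j)$ changes the sum by at most $c\mu(I_n^c)^{1/2}$. By (\ref{approx}), we may then replace $1_{I_n}(\eps_j)\PP_j\Psi_n$ by $\psi_{n,j}(\eps_j)$ at a cost of $o(1)$.

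Write $\psi_{n,j}=\sum_k\alpha_{jk}e_k$ in an orthonormal basis $(e_k)$ of $\mathcal V_n$. Then $\sum_{j,k}\|\alpha_{jk}\|^2=\sum_j\|\psi_{n,j}(\eps_j)\|^2=O(1)$. Applying (\ref{key}) to $e_k-\int e_k\,d\mu$ gives $\|\E_{j-1}[d_je_k(\eps_j)]\|^2\le ch^{1/p}/n$. Therefore
\[
\Big|\sum_j\E[\beta_jd_j\psi_{n,j}(\eps_j)]\Big|\le c\sum_{j,k}\|\alpha_{jk}\|\,\big\|\E_{j-1}[d_je_k(\eps_j)]\big\|\le c\big(h^{1/p}\dim\mathcal V_n\big)^{1/2}\to0 .
\]
\qed

We now prove Theorem \ref{thm2}(b). By (\ref{Vh}) and (\ref{dec}), $n\sqrt h\,[T_n(h)-V_n]-M_n\to0$ in $L^2$. The first assertion is therefore the case $\Psi_n=1$ of the lemma. For the second, it suffices to check the hypotheses of the lemma for $\Psi_n=\exp\{\iota ur_n(V_n-Q)\}$, with $u\in\R$ fixed.

Let $\partial$ denote differentiation in $\eps_j$, $1\le j\le n$, with the other innovations fixed. Since $\sum a_\ell^2<\infty$, we have $\sum_{\ell<n}|a_\ell|^k\le c\sqrt n$ for $1\le k\le2p$. For these $k$,
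\[
|\partial^k\Phi_n(\lambda)|\le c|\lambda|^kn^{-1/2},\qquad|\partial^k\Gamma_n(\lambda)|\le c|\lambda|^k|\phi_m(\lambda)|n^{-1/2}.
\]
By (\ref{smooth}) and (\ref{V}), $|\partial^kV_n|\le cn^{-1/2}$. As $r_n=O(\sqrt n)$, this gives $|\partial^{k}\Psi_n|\le c$ for $k\le 2p$. Integrating out the innovations after time $j$, we see that $\PP_j\Psi_n$ is the value at $\eps_j$ of an $\F_{j-1}$-measurable random function whose derivative of order $2p$ is bounded by $c$.

Divide $I_n=[-\ln n,\ln n]$ into $O(n^{1/(3p)}\ln n)$ intervals of length at most $n^{-1/(3p)}$. Let $\mathcal V_n$ consist of the functions that vanish outside $I_n$ and are polynomials of degree less than $2p$ on each interval. Taylor expansion on each interval provides $\psi_{n,j}$ with uniform error at most $cn^{-2/3}$. So the sum in (\ref{approx}) is $O(n^{-1/3})$. Finally, $h_n=o(n^{-2/5})$ implies $h_n^{1/p}\dim\mathcal V_n\to0$. This proves (b).

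\step6 We prove Theorem \ref{thm2}(c). Suppose first that $n^2h\to0$. By (\ref{diff}), the probability that some pair satisfies $|X_j-X_i|\le Ah$ is at most $cAn^2h$. The other pairs contribute at most $c\int_{|u|>A}|K|$ to $\E|T_n(h)|$. Letting $n\to\infty$ and then $A\to\infty$ shows that $T_n(h)\to0$ in probability.

Now let $n^2h\to\theta\in(0,\infty)$. The pairs with $j-i<m$ contribute $O(1/n)$ to $\E|T_n(h)|$. Put $\zeta_j=\sum_{i\le j-m}K((X_j-X_i)/h)$. Fix $t$ and let $F=e^{\iota tK}-1$, which is even, bounded and integrable. We must show that
\begin{equation}\label{poi}
\E e^{\iota t\sum_j\zeta_j}\longrightarrow z:=\exp\Big(\frac{\theta Q}2\int F\Big).
\end{equation}
Define
\[
u_j=\E_{j-1}e^{\iota t\zeta_j}-1,\qquad u_j'=h\,\E_{j-1}\sum_{i\le j-m}F_h(X_j-X_i).
\]
Complex numbers of modulus one satisfy $|\prod_iz_i-1-\sum_i(z_i-1)|\le\sum_{i'<i}|z_i-1||z_{i'}-1|$. Hence (\ref{dens}) and (\ref{diff}) give
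\[
\sum_j\E|u_j-u_j'|\le ch^2\sum_j\sum_{i'<i\le j-m}\E\,(|F_h|*|F_h|)(X_i-X_{i'})\le cn^3h^2\to0 .
\]
Apply (\ref{key}) with $e=1$ and with the real and imaginary parts of $F$ in place of $K$. Since $|F_h*g_i|\le c$, we get
\[
\sum_j\|u_j'\|^2\le cnh^2\big(nh^{-1+1/p}+n^2\big)\to0 .
\]
By (\ref{orth}), $\sum_j(u_j'-\E_{j-m}u_j')\to0$ in $L^2$. By (\ref{lln}), $\sum_j\E_{j-m}u_j'\to\frac{\theta Q}2\int F$ in $L^1$. Thus $\sum_ju_j\to\frac{\theta Q}2\int F$ and $\sum_j|u_j|^2\to0$ in probability. With $\pi_k=\prod_{j\le k}(1+u_j)$, it follows that $\pi_n\to z$ in probability.

We finish by the principle of conditioning \cite{jak}. The variable $\pi_k$ is $\F_{k-1}$-measurable, and $|\pi_k|$ is non-increasing in $k$. Let $\widetilde\zeta_j=\zeta_j1\{|\pi_j|\ge|z|/2\}$ and $\widetilde\pi_n=\prod_j\E_{j-1}e^{\iota t\widetilde\zeta_j}$. Then $|\widetilde\pi_n|\ge|z|/2$, and successive conditioning gives $\E[e^{\iota t\sum_j\widetilde\zeta_j}/\widetilde\pi_n]=1$. With probability tending to one, $\widetilde\zeta_j=\zeta_j$ for all $j$ and $\widetilde\pi_n=\pi_n$. Bounded convergence yields (\ref{poi}). This completes the proof of Theorem \ref{thm2}.

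\step7 From now on we also assume (B2). We prove (\ref{bias}) and (\ref{rem}).

The function $(1-|\phi_\eps(u)|^2)^{1/2}=\|e^{\iota u(\eps_1-\eps_0)}-1\|/\sqrt2$ is even and subadditive, and so is $\Lambda$. By (B2), some set $\{\Lambda\le A\}$ has positive Lebesgue measure. By Steinhaus's theorem its difference set contains a neighbourhood of $0$, on which $\Lambda\le2A$. Subadditivity then gives $\Lambda(\lambda)\le c(1+|\lambda|)$ on $\R$. Under (B1)(ii), $\Lambda$ is even bounded. In both cases,
\begin{equation}\label{int}
\int|\phi_m|(1+\Lambda^2)\,d\lambda<\infty,\qquad\int(1+|\lambda|^s)|\phi|\,\Lambda\,d\lambda<\infty .
\end{equation}

We recall the martingale approximation under Hannan's condition \cite{han}. Let $\xi_j=\xi(\dots,\eps_{j-1},\eps_j)$ be centered and square integrable, with $\Theta=\sum_{k\ge0}\|\PP_0\xi_k\|<\infty$. Put $D_j=\sum_{k\ge0}\PP_j\xi_{j+k}$. Then
\begin{equation}\label{han}
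\Big\|\sum_{j=1}^n\xi_j\Big\|\le\Theta\sqrt n,\qquad\Big\|\sum_{j=1}^n(\xi_j-D_j)\Big\|=o(\sqrt n).
\end{equation}
Both follow from $\sum_j\xi_j=\sum_k\sum_j\PP_{j-k}\xi_j$, because the inner sum has orthogonal terms and differs from $\sum_j\PP_j\xi_{j+k}$ in at most $2k$ terms. The $D_j$ are stationary ergodic martingale differences. So $n^{-1/2}\sum_j\xi_j$ is asymptotically normal with convergence of second moments, and its squared modulus is uniformly integrable.

Put $A_n=\Phi_n-\phi$ and $B_n=\Gamma_n-\phi$. Both $\|\PP_0e^{\iota\lambda X_k}\|$ and $\|\PP_0e^{\iota\lambda Z_k}\|$ are at most $(1-|\phi_\eps(a_k\lambda)|^2)^{1/2}$. Hence
\begin{equation}\label{AB}
\|A_n(\lambda)\|\le\frac{\Lambda(\lambda)}{\sqrt n},\qquad\|B_n(\lambda)\|\le\frac{|\phi_m(\lambda)|\Lambda(\lambda)}{\sqrt n},
\end{equation}
and $n|B_n(\lambda)|^2$ is uniformly integrable for each $\lambda$. Expanding (\ref{V}) gives, for $0\le h\le1$,
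\begin{equation}\label{Vexp}
V_n(h)=Q(h)+L_n(h)+\Delta_n(h),
\end{equation}
where
\begin{gather*}
Q(h)=\frac1{2\pi}\int\widehat K(h\lambda)|\phi|^2d\lambda,\qquad L_n(h)=\frac1\pi\int\widehat K(h\lambda)\operatorname{Re}(A_n\overline\phi)\,d\lambda,\\
\Delta_n(h)=\frac1{2\pi}\int\widehat K(h\lambda)\big[2\operatorname{Re}(A_n\overline{B_n})-|B_n|^2\big]d\lambda .
\end{gather*}
For $h>0$ this is the $L_n(h)$ of the introduction, and $L_n(0)=\frac1n\sum_iY_i$.

Use $|1-\widehat K(u)|\le c(u^2\wedge1)$ together with (\ref{int}) and (\ref{AB}). This gives
\begin{equation}\label{three}
|Q(h)-Q|\le ch^s,\qquad\sqrt n\,\|L_n(h)-L_n(0)\|\le ch^s,\qquad\E|\Delta_n(h)|\le c/n .
\end{equation}
If $s<2$, dominated convergence improves the first two bounds to $o(h^s)$. Now (\ref{bias}) and (\ref{rem}) follow from (\ref{dec}), (\ref{Vexp}) and (\ref{three}).

We shall also need
\begin{equation}\label{Delta}
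\sqrt n\,\|\Delta_n(h)\|\le c\int\big\|(|A_n|+|B_n|)\sqrt n\,B_n\big\|\,d\lambda\longrightarrow0 .
\end{equation}
Indeed, $|A_n|+|B_n|$ is at most $4$ and tends to $0$ in probability. By uniform integrability, the integrand tends to $0$ for each $\lambda$. It is dominated by $4|\phi_m|\Lambda$.

\step8 We show that $0<\sigma^2<\infty$. By Fourier inversion, $\sum_k\|\PP_0f(X_k)\|\le\int|\phi|\Lambda<\infty$. So (\ref{han}) applies to $\xi_j=f(X_j)-Q$. From here on $D_j$ refers to this sequence, and $\sigma^2=\|D_0\|^2<\infty$. Suppose that $D_0=0$ almost surely, and let $S$ be the support of $\mu$.

Under (B1)(i), $f$ has two bounded continuous derivatives. By (B2) and (\ref{lower}), $\sum|a_k|<\infty$. We have
\[
\E[D_0|\eps_0]=\sum_{k\ge0}\chi_k(\eps_0),\qquad\chi_k(x)=\E f(X_k-a_k\eps_0+a_kx)-Q .
\]
The series $\chi=\sum_k\chi_k$ converges $\mu$-almost everywhere, and $|\chi_k'|+|\chi_k''|\le c|a_k|$. So it converges everywhere to a $C^2$ function, which vanishes on $S$. Since $\mu$ has no atoms, $S$ has no isolated points. Hence $\chi'$ and then $\chi''$ vanish on $S$. This contradicts
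\[
\E\chi''(\eps_0)=\sum_ka_k^2\,\E f''(X_0)=-\frac1{2\pi}\sum_ka_k^2\int\lambda^2|\phi(\lambda)|^2d\lambda<0 .
\]

Under (B1)(ii), $D_0-f(X_0)$ is a finite sum of continuous functions of $(\eps_0,\dots,\eps_{-q})$, each of which omits $\eps_0$ or $\eps_{-q}$. By continuity, $D_0$ vanishes on $S^{q+1}$. Taking a mixed difference in these two variables gives
\begin{equation}\label{mixed}
f(u'+v'+w)-f(u'+v+w)-f(u+v'+w)+f(u+v+w)=0
\end{equation}
for all $u,u'\in S$, $v,v'\in a_qS$ and $w\in S^*:=\sum_{0<\ell<q}a_\ell S$.

Let $f_1,f_2\in L^2(\R)$ be the densities of $\eps_0$ and $a_q\eps_0$, and let $W=\sum_{0<\ell<q}a_\ell\eps_{-\ell}$. Then $f(x)=\E\,f_1*f_2(x-W)$ for every $x$, both sides being continuous. So if $f(x)>0$, we can write $x=u_0+v_0+w$, where $w\in S^*$ and $u_0,v_0$ are Lebesgue density points of $S$ and $a_qS$. For all sufficiently small $y,y'$, the density property provides $u$ near $u_0$ such that $u,u+y\in S$ and $v,v+y'\in a_qS$, where $v=u_0+v_0-u$. By (\ref{mixed}),
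\[
f(x+y+y')-f(x+y)-f(x+y')+f(x)=0 .
\]
As $f$ is continuous, it is affine near $x$. Thus $f$ is affine on each component of $\{f>0\}$. But $f$ tends to $0$ at both ends of such a component, which is a contradiction.

\step9 We prove (\ref{joint}), (\ref{var}) and (\ref{clt}). Let $n^2h_n\to\infty$. Take increasingly fine finite Borel partitions $\mathcal C_r$ of $\R$ that generate the Borel sets. Let $\mathcal G_r$ be generated by the events $\{\eps_j\in C\}$, for $j\in\mathbb Z$ and $C\in\mathcal C_r$. By independence, $\E[\,\cdot\,|\mathcal G_r]$ commutes with every $\E_j$. Hence $D_j^{(r)}=\E[D_j|\mathcal G_r]$ are stationary ergodic martingale differences for $(\F_j)$. Also $\|D_0^{(r)}-D_0\|\to0$ as $r\to\infty$.

Fix $r$ and $u$, and let $\Psi_n=\exp\{\iota un^{-1/2}\sum_{j=1}^nD_j^{(r)}\}$. Then $\PP_j\Psi_n$ depends on $\eps_j$ only through its cell in $\mathcal C_r$. So Lemma \ref{lem} applies with $I_n=\R$ and with $\mathcal V_n$ spanned by the indicators of the cells; the sum in (\ref{approx}) is zero. We obtain
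\[
\E[\Psi_ne^{\iota tM_n}]\to\exp\big\{-\tfrac12u^2\|D_0^{(r)}\|^2-\tfrac12t^2\tau^2\big\}.
\]
Replacing $D_j^{(r)}$ by $D_j$ changes the left side by at most $|u|\,\|D_0^{(r)}-D_0\|$. Letting $r\to\infty$ and using (\ref{han}), we get
\begin{equation}\label{LM}
\big(\sqrt n\,L_n(0),M_n\big)\law(2\sigma N_1,\tau N_2).
\end{equation}
Together with (\ref{dec}), (\ref{Vexp}) and (\ref{three}), this proves (\ref{joint}).

Now let $h_n\to0$ be arbitrary. By Step 7, (\ref{dec}) and $\sigma>0$,
\begin{equation}\label{L2}
\Big\|T_n(h_n)-\E T_n(h_n)-L_n(0)-\frac{M_n}{n\sqrt{h_n}}\Big\|=o(v_n).
\end{equation}
We know that $n\E L_n(0)^2\to4\sigma^2$, and $\E M_n^2\to\tau^2$ by (\ref{M2}). To prove (\ref{var}), we may pass to a subsequence along which $n^2h_n$ is bounded or tends to infinity. In the first case $\|L_n(0)\|=o(v_n)$. In the second, both squares in (\ref{LM}) are uniformly integrable, so $\E[\sqrt n\,L_n(0)M_n]\to0$. In either case (\ref{var}) follows.

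If $n^2h_n\to\infty$, then (\ref{LM}) and (\ref{L2}) give the convergence in (\ref{clt}). Otherwise $n^2h_n\to\theta\in[0,\infty)$ along a subsequence. If $\theta=0$, then $v_n\to\infty$, while $\E|T_n(h_n)|\le c$ by (\ref{diff}). So the ratio in (\ref{clt}) tends to $0$. If $\theta>0$, then $v_n^2\to\tau^2/\theta$ and $\E T_n(h_n)\to Q$. By Step 6, the ratio converges to an infinitely divisible law with non-zero L\'evy measure, which is not normal. This completes the proof of Theorem \ref{thm1}. \qed

\noindent{\it Proof of Corollary \ref{cor1}.} (a) Here $n^2h_n\to\infty$ and $h_n^s\asymp1/(n\sqrt{h_n})$. By Step 7, the bias is $O(1/n)+o(h_n^s)$ if $s<2$, and $O(n^{-4/5})$ if $s=2$. In both cases it is $o(v_n)$. Now apply (\ref{clt}) and the delta method.

(b) Integration by parts shows that $\widetilde K(u)=-uK'(u)$ is a kernel. Let $\widetilde T_n$ be the corresponding estimator. The map $h\mapsto T_n(h)$ is locally absolutely continuous, with $hT_n'(h)=\widetilde T_n(h)-T_n(h)$ almost everywhere. Theorem \ref{thm2}(a) holds for both kernels with the same $V_n$. So for $0<b<b'\le1$,
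\[
\Big\|\sup_{b\le h\le b'}|T_n(h)-V_n|\Big\|\le\|T_n(b)-V_n\|+\int_b^{b'}\|\widetilde T_n(h)-T_n(h)\|\frac{dh}h\le c\Big(\frac1{n\sqrt b}+b'^2\Big).
\]
Take $b=A/n$ and $b'=(An)^{-1/4}$. The right side is then at most $c/\sqrt{An}$, and $\widehat h_n\in[b,b']$ with probability tending to one. As $A$ is arbitrary, $\sqrt n\,[T_n(\widehat h_n)-V_n]\to0$ in probability. Finally, $\sqrt n\,(V_n-Q)\law N(0,4\sigma^2)$ by (\ref{han}), (\ref{Vexp}) and (\ref{three}) with $h=0$. \qed

\noindent{\it Proof of Corollary \ref{cor2}.} By Theorem \ref{thm2}(a), $\|T_n(n^{-2/5})-V_n\|\le cn^{-4/5}$. Hence $r_n(V_n-Q)\law\Xi$. If $\kappa=0$, apply Theorem \ref{thm2}(a) again. If $\kappa>0$, then $h_n=O(1/n)$ and Theorem \ref{thm2}(b) applies. \qed

It remains to check the Gaussian example. Put $\alpha=2\beta-1\in(0,1/2)$ and $\overline X=\frac1n\sum_{j=1}^nX_j$. The identity (\ref{Vexp}) is algebraic and does not need (B2). The covariances of $(X_j)$ and $(Z_j)$ at lag $k$ are $O(k^{-\alpha})$, and their sample means differ by $O(n^{-1/2})$ in $L^2$. Thus $\|\overline X\|\le cn^{-\alpha/2}$, and Hermite expansions give
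\[
\|A_n-\iota\lambda\phi\overline X\|\le cn^{-\alpha},\qquad\|B_n-\iota\lambda\phi\overline X\|\le c|\phi_m|n^{-\alpha}.
\]
So $\Delta_n(0)=\overline X^2\int(f')^2+o_{\mathbb P}(n^{-\alpha})$. Since $f$ is even and $\E f''(X_0)=-\int(f')^2$, the function $f(x)-Q+\frac12(x^2-\E X_0^2)\int(f')^2$ has Hermite rank at least four. Its sample mean is therefore $o_{\mathbb P}(n^{-\alpha})$. Consequently,
\[
V_n-Q=-\Big[\frac1n\sum_{j=1}^n(X_j-\overline X)^2-\E X_0^2\Big]\int(f')^2+o_{\mathbb P}(n^{-\alpha}).
\]
For a Gaussian linear process with covariances asymptotic to $ck^{-\alpha}$, $0<\alpha<1/2$, the bracket multiplied by $n^\alpha$ converges to a non-Gaussian modified Rosenblatt law \cite{hos}. By Theorem \ref{thm2}(a), Corollary \ref{cor2} applies with $r_n=n^{2\beta-1}$.

\begin{thebibliography}{99}

\bibitem{ccj} M. D. Cattaneo, R. K. Crump and M. Jansson (2014). Small bandwidth asymptotics for density-weighted average derivatives. {\it Econometric Theory} {\bf 30}, 176--200.

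\bibitem{gn} E. Gin\'e and R. Nickl (2008). A simple adaptive estimator of the integrated square of a density. {\it Bernoulli} {\bf 14}, 47--61.

\bibitem{hall} P. Hall (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.} {\bf 14}, 1--16.

\bibitem{hh} P. Hall and C. C. Heyde (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{han} E. J. Hannan (1973). Central limit theorems for time series regression. {\it Z. Wahrsch. Verw. Gebiete} {\bf 26}, 157--170.

\bibitem{hos} J. R. M. Hosking (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. {\it J. Econometrics} {\bf 73}, 261--284.

\bibitem{jak} A. Jakubowski (1986). Principle of conditioning in limit theorems for sums of random variables. {\it Ann. Probab.} {\bf 14}, 902--915.

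\bibitem{jj} S. R. Jammalamadaka and S. Janson (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. {\it Ann. Probab.} {\bf 14}, 1347--1358.

\bibitem{kls} D. K\"allberg, N. Leonenko and O. Seleznjev (2014). Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. {\it J. Nonparametr. Stat.} {\bf 26}, 385--411.

\bibitem{lx} H. Liu and F. Xu (2022). Kernel entropy estimation for long memory linear processes with infinite variance. Preprint.

\bibitem{mcl} D. L. McLeish (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} {\bf 2}, 620--628.

\bibitem{ssx} H. Sang, Y. Sang and F. Xu (2018). Kernel entropy estimation for linear processes. {\it J. Time Series Anal.} {\bf 39}, 563--591.

\bibitem{str} R. S. Strichartz (1990). Fourier asymptotics of fractal measures. {\it J. Funct. Anal.} {\bf 89}, 154--187.

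\bibitem{ty} H. Takahata and K. Yoshihara (1987). Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences. {\it Yokohama Math. J.} {\bf 35}, 95--111.

\bibitem{wm} W. B. Wu and J. Mielniczuk (2002). Kernel density estimation for linear processes. {\it Ann. Statist.} {\bf 30}, 1441--1459.

\bibitem{xx} Y. Xiong and F. Xu (2024). Kernel entropy estimation for linear processes II. arXiv:2403.19395.

\end{thebibliography}

\end{document}
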